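\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{example}{Example}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ht}{\mathbb{H}^2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\un}[1]{|\!|\!|#1|\!|\!|}

\title{A dimension-free trade-off between rank and error\\ for low-rank approximation of square Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
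We study the distance from a finite Hankel matrix to the Hankel matrices of low rank. We prove that every complex square Hankel matrix has, for all integers $r,s\ge0$, a complex Hankel approximation of rank at most $r+s$ whose error is at most $C(1+\frac{r}{s+1})^{c}$ times that of the best unstructured rank-$r$ approximation. The constants $C,c$ are absolute, and the bound holds in every unitarily invariant norm. Thus rank $(1+\epsilon)r$ costs a factor that depends only on $\epsilon$, and rank $r$ costs a factor polynomial in $r$, whatever the size of the matrix. No positivity, stability, frequency separation or spectral gap is assumed. Examples show that the exponent $c$ cannot be less than one and that the result fails for rectangular matrices. As applications, we obtain an exact penalty for rank-regularized Lipschitz problems over square Hankel matrices, with a threshold independent of the dimension, and an approximation theorem for Hankel integral operators on a finite interval.
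\end{abstract}

\section{Introduction}

In structured low-rank matrix recovery one looks for a matrix that has low rank and also belongs to a prescribed set. A basic instance is the space $\mathcal H_n$ of complex Hankel matrices $H=(h_{i+j})_{i,j=0}^{n-1}$. Here the rank is the order of a linear system, or the number of exponentials in a signal.

Bi, Pan and Sun \cite{BPS} treat structured rank minimization through an exact penalty, which they solve by a multi-stage convex relaxation. Their penalty threshold depends on a lower bound for the $r$th singular value over the feasible set, which is hard to estimate. Their iterates have the required structure, but are only shown to have approximately low rank. Both points lead to one question: if a structured matrix is close to some matrix of rank $r$, how close is it to a \emph{structured} matrix of rank $r$? For Hankel matrices, this asks for an error bound
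\begin{equation}\label{eb}
\min\big\{\|H-X\|:\ X\in\mathcal H_n,\ \rank(X)\le r+s\big\}\le\kappa\,\sigma_{r+1}(H)\qquad\forall H\in\mathcal H_n,
\end{equation}
with $s=0$, or with $s$ as small as possible. For infinite Hankel matrices, the theorem of Adamyan, Arov and Krein (AAK) \cite{AAK} gives \eqref{eb} with $s=0$ and $\kappa=1$. It does not transfer to finite matrices, where decaying, undamped and growing modes can be present together.

\subsection{Our main contribution}

We prove \eqref{eb} with $\kappa=C(1+\frac r{s+1})^c$, where $C$ and $c$ are absolute (Theorem \ref{main}). Two cases deserve mention.
\begin{itemize}
\item With $s=0$, there is a global Lipschitz error bound at the exact rank. Its modulus is polynomial in $r$ and independent of $n$.
\item With $s=\lfloor\epsilon r\rfloor$ and $0<\epsilon\le1$, rank $(1+\epsilon)r$ suffices for an error $O(\epsilon^{-c})\sigma_{r+1}(H)$. So a constant-factor approximation needs no fixed multiplicative loss in rank.
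\end{itemize}
Example \ref{ex1} shows that $\kappa\ge\frac1{18}(1+\frac r{s+1})$ is necessary whenever $4s+2$ divides $r$. The theorem therefore identifies the quantity that governs the trade-off, and leaves only the exponent open. Since $n$ does not appear, the bound gives a dimension-free exact penalty (Theorem \ref{penalty}) and passes to continuous time (Corollary \ref{cont}).

Our approximant may be complex even when $H$ is real. In that case its real part satisfies the same error bound and has at most twice the rank. We do not compute $C$ and $c$, and we make no claim about running time.

\subsection{Related works}

Lipschitz error bounds and exact penalties for rank constraints are known for several structures, including correlation and density matrices \cite{BP,LBP,QPL}. Error bounds for general affine structures, based on the \L ojasiewicz inequality, are studied in \cite{CSZ}.

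For finite Hankel matrices, Rump \cite{Rump} treated $r=n-1$, and Knirsch, Petz and Plonka \cite{KPP} characterized optimal approximations of rank one. Beylkin and Monz\'on \cite{BM} observed numerically that about $r$ exponentials give an accuracy of about $\sigma_{r+1}$. The closest theorems we know assume positivity. Kapralov, Lawrence, Makarov, Musco and Sheth \cite{KLMMS} showed that a positive semidefinite Toeplitz matrix $T$ has a Toeplitz approximation of rank $\widetilde O(r\log(1/\delta)/\epsilon)$, where $\widetilde O$ hides powers of $\log n$. Its Frobenius error is at most $1+\epsilon$ times the best rank-$r$ error, plus $\delta\|T\|_F$. They also give a spectral norm version. Kapralov, Musco and Sheth \cite{KMS} showed that a positive semidefinite Hankel matrix has a Hankel approximation of rank $O(\log n\log(1/\epsilon))$ with error $\epsilon\|H\|$. Our theorem covers Toeplitz matrices by reversing the columns. It needs no positivity and has no additive term or logarithm, although its Frobenius factor is not close to one.

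The proof borrows several ideas. A single singular vector $v$ is removed by the symbol $\overline v/v$ in \cite{AAK,BM,Rump}. Bounded symbols for truncated operators go back to Rochberg \cite{Roch}, and the use of a $2\times2$ matrix measure to Bakonyi and Timotin \cite{BT}. Definitizing polynomials come from the theory of Iokhvidov and Krein \cite{IKL}. We also use the Ohsawa--Takegoshi theorem \cite{OT}, restricted invertibility \cite{SS}, and a randomized form of the Rubio de Francia iteration.

\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values (extended by zeros), $H_{[r]}$ for a truncated SVD of rank $r$, and $\Pj_U$ for the orthogonal projection onto $U$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\T$ be the unit circle with normalized arc measure $m$. Let $P_d$ be the space of complex polynomials of degree at most $d$, identified with their coefficient vectors. We use the scaled quantities
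\[
\langle f,g\rangle=n\!\int f\overline g\,dm,\qquad \|f\|_p^p=n\!\int|f|^p\,dm\quad(p=1,2),
\]
so that $\|p\|_\infty\le\|p\|_2$ on $P_{n-1}$. We identify $H\in\mathcal H_n$ with the functional $L$ on $P_{2n-2}$ given by $L(z^j)=nh_j$. Then $\|H\|$ is the norm of the bilinear form $L(pq)$ on $P_{n-1}$. A nonzero $a\in P_j$ is a \emph{$j$-annihilator} if $L(aP_{2n-2-j})=0$; it forces $\rank(H)\le j$. A point evaluation $\delta_t$ has rank one. By the Takagi factorization, $P_{n-1}$ has an orthonormal basis $(e_i)$ with $L(e_ie_j)=\sigma_i\delta_{ij}$.

We divide $\T$ into $13n$ equal arcs, called \emph{cells}. For $x\in\T$ let
\[
N_x(g)^2=n\int|g(z)|^2(1+n|z-x|)^{-2}\,dm(z).
\]
The following estimates hold for $f\in P_n$ and $g\in L^2(\T)$:
\begin{align}
&|f(z)|+|f'(z)|/n+|f''(z)|/n^2\le CN_x(f)&&\text{if } |z-x|=O(1/n),\label{loc1}\\
&\|f/(z-t)\|_2\le CnN_x(f)&&\text{if } f(t)=0,\ |t-x|\le1/n,\label{loc2}\\
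&{\textstyle\sum_{x\in S}}N_x(g)^2\le C\nu\|g\|_2^2&&\text{if $S$ has at most $\nu$ points per cell.}\label{loc3}
\end{align}
For \eqref{loc1}, multiply $f$ by a Dirichlet kernel centered at $x$ and use the Bernstein--Walsh inequality and the maximum principle. Then \eqref{loc2} follows, and \eqref{loc3} is immediate. Bernstein's inequality also shows, for a trigonometric polynomial $0\le\varrho\le1$ of degree at most $n$, that
\begin{equation}\label{loc4}
\{\varrho<1/2\}\ \text{ meets at most }\ Cn{\textstyle\int}(1-\varrho)\,dm\ \text{ cells.}
\end{equation}

Finally, $\Ht$ is the Hardy space, $\Pj_+=\Pj_{\Ht}$, and $\M(B)=\Ht\ominus B\Ht$ for a finite Blaschke product $B$. We use the AAK and Kronecker theorems in the following form \cite{Peller}. If $\Gamma$ is a bounded Hankel operator on $\Ht$ and $j\ge0$, there is a Hankel operator $\widetilde\Gamma$ with $\|\Gamma-\widetilde\Gamma\|\le\sigma_{j+1}(\Gamma)$ and $\ker\widetilde\Gamma=\widetilde B\Ht$, where $\deg\widetilde B\le j$.

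\section{Error bound and exact penalty}

\begin{theorem}\label{main}
There are absolute constants $C_*,c_*$ with the following property. For all $n\ge1$, $r,s\ge0$ and $H\in\mathcal H_n$, there is $\widehat H\in\mathcal H_n$ with $\rank(\widehat H)\le r+s$ such that
\begin{equation}\label{mainineq}
\un{H-\widehat H}\le C_*\Big(1+\frac r{s+1}\Big)^{c_*}\un{H-H_{[r]}}
\end{equation}
for every unitarily invariant norm $\un{\cdot}$.
\end{theorem}

The proof is given in Section \ref{sec4}. We first apply the theorem to the penalty of \cite{BPS}. Let $\phi$ be convex and finite near $[0,1]$, with $\min_{[0,1]}\phi=0<\phi(1)$. Consider
\begin{align}
&\min_{X\in\mathcal H_n}\ f(X)+\phi(1)\,\rank(X),\label{reg}\\
&\min_{X\in\mathcal H_n,\ \|W\|\le1}\ f(X)+{\textstyle\sum_{i=1}^n}\phi(\sigma_i(W))+\rho\big(\|X\|_*-{\rm Re}\,{\rm tr}(W^*X)\big),\label{pen}
\end{align}
where $\|\cdot\|_*$ is the nuclear norm.

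\begin{theorem}\label{penalty}
Let $f\ge0$ be $\ell$-Lipschitz on $\mathcal H_n$ in the spectral norm, and put $\overline\kappa=C_*(1+f(0)/\phi(1))^{c_*}$. If $\rho>\ell\overline\kappa\,\phi_-'(1)/\phi(1)$, then \eqref{reg} and \eqref{pen} have the same optimal value and the same optimal matrices $X$.
\end{theorem}
\begin{proof}
Let $u_0=\phi'_-(1)$. By von Neumann's trace inequality, minimizing \eqref{pen} over $W$ leaves $f_\rho(X)=f(X)+\sum_i\vartheta(\rho\sigma_i(X))$, where $\vartheta(u)=\min_{0\le t\le1}\{\phi(t)+u(1-t)\}$. The function $\vartheta$ is concave, vanishes at $0$, and equals $\phi(1)$ for $u\ge u_0$. Hence $\phi(1)\min(1,u/u_0)\le\vartheta(u)\le\phi(1)$, and $f_\rho$ is at most the objective of \eqref{reg}.

Suppose $f_\rho(X)\le f(0)$, and let $j$ count the singular values of $X$ that are at least $u_0/\rho$. Then $j\le f(0)/\phi(1)$. Theorem \ref{main} with $r=j$ and $s=0$ gives $\widehat X\in\mathcal H_n$ with
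\[
f(\widehat X)+\phi(1)\rank(\widehat X)\le f_\rho(X)-\big(\rho\phi(1)/u_0-\ell\overline\kappa\big)\sigma_{j+1}(X).
\]
So the optimal values agree, and minimizers of \eqref{reg} minimize $f_\rho$. Conversely, a minimizer of $f_\rho$ has $\sigma_{j+1}(X)=0$, and the two objectives agree there.
\end{proof}

\begin{corollary}\label{cont}
For $h\in C[0,2]$, let $\Gamma_h$ be the operator on $L^2(0,1)$ with kernel $h(x+y)$. For all $r,s\ge0$ there is a complex function $g$, solving a nontrivial homogeneous linear differential equation of order at most $r+s$ with constant coefficients, such that
$\|\Gamma_h-\Gamma_g\|\le C_*(1+\frac r{s+1})^{c_*}\sigma_{r+1}(\Gamma_h)$.
\end{corollary}
\begin{proof}
View $H_n=(\frac1nh(\frac{i+j+1}n))$ as an operator on step functions. Then $H_n\to\Gamma_h$ in norm. The approximants $\widehat H_n$ have bounded norm and rank, so a subsequence of their kernels converges weakly in $L^2$. The limit has rank at most $r+s$ and satisfies the error bound. It is annihilated by $\partial_x-\partial_y$, so it has the form $g(x+y)$.

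The functions $g(\cdot+y)$ lie in a space of dimension at most $r+s$. Testing against smooth functions of $x$ shows that they depend smoothly on $y$. Hence $g,g',\ldots,g^{(r+s)}$ are linearly dependent on each interval $(y,y+1)$. Thus $g$ is analytic, and one such relation holds on $(0,2)$.
\end{proof}

\section{A multi-stage rank reduction approach}\label{sec3}

In this section $\sigma=\sigma_{r+1}(H)>0$, $0\le s<2r$ and $r+s\le n-2$. We put
\[
R=3r,\qquad w=(s+1)/C_0,\qquad\gamma=R/w\ge C_0,
\]
where $C_0$ is a large absolute constant chosen last. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le\gamma^CB$. Each step of the construction may lose a factor $\gamma^C$ in norm and $Cw$ dimensions. The number $w$ need not be an integer. If $Cw<1$, no dimension is lost, and this is how the case $s=0$ is covered.

We call $F\in P_n$ and $Y\subset\T$ a \emph{flat pair} for a Hankel matrix with functional $L$ if the following hold.
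\begin{description}
\item[(F1)] $L(FP_{n-2})=0$, $F$ vanishes on $Y$, and the polynomials $F/(z-y)$, $y\in Y$, are mutually orthogonal and lie in the kernel of the matrix. We denote their span by $\K$.
\item[(F2)] $|F'(y)|\ge cn$ and $N_y(F)\le C$ for $y\in Y$. Also $|F|\le2+2h$ on $\T$ for some function $h\ge0$ with $\|h\|_2^2\le R$.
\item[(F3)] $|Y|\ge n-CR$, and all but $CR$ cells lie within $C/n$ of $Y$.
\end{description}
By (F2) and \eqref{loc1}, the points of $Y$ are $c/n$-separated.

\begin{lemma}\label{flat}
If a Hankel matrix has a $j$-annihilator $a$ with $j\le R<n$, then it has a flat pair with $F=a\pi$. Here $\pi\in P_{n-j}$ has $n-j$ zeros on $\T$, and $Y$ is a subset of them.
\end{lemma}
\begin{proof}
Let $k=n-j$. Let $\varphi_i$ be the orthonormal polynomials for $|a|^2dm$, and let $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\overline z)}$. Then $\theta=\varphi_k/\varphi_k^*$ is a Blaschke product of degree $k$. With $E=a\varphi_k^*$, the Christoffel--Darboux formula \cite{Simon} reads
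\[
K(z,x):=a(z)\overline{a(x)}\sum_{i<k}\varphi_i(z)\overline{\varphi_i(x)}=E(z)\overline{E(x)}\,\frac{1-\theta(z)\overline{\theta(x)}}{1-z\overline x}.
\]
On $\T$, the function $\varrho(x)=K(x,x)/n=|E|^2|\theta'|/n$ lies in $[0,1]$ and has mean $k/n$. Put $h=\big||E|-\sqrt{|\theta'|/n}\big|$. Since $\int|E|^2dm=1$ and $\int|\theta'|dm=k$,
\[
\int h^2dm=1+\frac kn-2\int\sqrt\varrho\,dm\le1-\frac kn\le\frac Rn .
\]
The product of $|E|$ and $\sqrt{|\theta'|/n}$ is at most one, so both are at most $1+h$.

Call a cell good if $\varrho\ge1/2$ and $N_x(h)\le1$ throughout it. By \eqref{loc3} and \eqref{loc4}, at most $CR$ cells are bad. On a good cell $N_x(E)\le C$, so $|E|\le C$ and $|\theta'|\ge cn$.

Set $\pi=\varphi_k^*-\varphi_k$, so that $F=E(1-\theta)$. Let $Y$ consist of the solutions of $\theta=1$ in good cells. A cell $I$ contains at most $1+\int_I|\theta'|dm$ solutions, so the bad cells contain at most $CR$. Any $C$ consecutive good cells contain a solution. This proves (F3). For $y\in Y$ we have $|F'(y)|=n\varrho(y)/|E(y)|\ge cn$, which gives (F2). Finally, $F/(z-y)$ is a multiple of the reproducing kernel $K(\cdot,y)$ and vanishes at the other points of $Y$. This gives (F1).
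\end{proof}

\noindent\fbox{\parbox{0.96\textwidth}{
\begin{procedure}\label{proc}{\bf(Multi-stage rank reduction)}\rm
\begin{description}
\item[(S.0)] Let $C_1$ be a large absolute constant. If $n<C_1R$, set $H_0=H_1=H$, $F=0$, $Y=\emptyset$, and go to (S.3).
\item[(S.1)] Choose $H_0\in\mathcal H_n$ with $\|H-H_0\|\le C\sigma$ and functional $L_0=\sum_{j=1}^R\alpha_j\delta_{\lambda_j}$, where the $\lambda_j$ are distinct, nonzero and not on $\T$. Put $\sigma_0=\sigma+\|H-H_0\|$.
\item[(S.2)] The terms with $|\lambda_j|<1$ define a Hankel operator $\Gamma$ on $\Ht$. The others define a second one after the reversal $f\mapsto z^{2n-2}f(1/z)$. Let $\mu=2^{1/\lceil\gamma\rceil}$. Choose $\tau\in[\gamma\sigma_0,2\gamma\sigma_0]$ so that the two operators have at most $w$ singular values in $(\tau,\mu\tau]$. Apply AAK to each, with $j$ its number of singular values above $\tau$. Undo the reversal and add the two finite sections to get $H_1$. Take a flat pair $(F,Y)$ for $H_1$ from Lemma \ref{flat}.
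\item[(S.3)] Let $V$ be spanned by the last $n-r$ Takagi vectors of $H_0$. Choose a subspace $U\subset V\cap\K^\perp$ whose elements have substantial mass on few cells.
\item[(S.4)] Perturb $H_1$ so that its kernel has dimension at least $|Y|+\dim U-Cw$.
\end{description}
\end{procedure}}}

\bigskip
The threshold $\tau$ exists by the pigeonhole principle, since there are at most $R$ nonzero singular values. The annihilator used in Lemma \ref{flat} is the numerator of the first AAK Blaschke product times the reversed numerator of the second. In all cases
\begin{equation}\label{h1}
\|H-H_1\|\lesssim\sigma,\qquad\|H_1v\|_2\lesssim\sigma\|v\|_2\quad(v\in V).
\end{equation}

Step (S.1) wastes up to $2r$ in rank. The waste can consist of polynomials spread over the circle, or of polynomials concentrated on few cells. Step (S.2) removes the first kind and step (S.4) removes the second. Treating them separately is what avoids any dependence on $n$.

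\section{Theoretical guarantees of Procedure \ref{proc}}\label{sec4}

\subsection{Guarantees for the individual stages}

The next three propositions are proved in Appendices A, B and C, respectively.

\begin{proposition}\label{p1}
Let $0\le3r<n$ and $\sigma_{r+1}(H)>0$. There is $H_0\in\mathcal H_n$ with a $3r$-annihilator such that $\|H-H_0\|\le C\sigma_{r+1}(H)$.
\end{proposition}

The space of functionals with $R$-annihilator $a$ depends continuously on $a\ne0$. A small perturbation of $a$ therefore gives the form required in (S.1).

\begin{proposition}\label{p2}
In step (S.3) there are a union $\Omega$ of $\lesssim R$ cells and a subspace $U\subset V\cap\K^\perp$ such that $\dim U\ge n-|Y|-r-C_2w$ and $\|1_\Omega u\|_2\gtrsim\|u\|_2$ for all $u\in U$.
\end{proposition}

\begin{proposition}\label{p3}
Let $(F,Y)$ be a flat pair for $H_1\in\mathcal H_n$, and let $\Omega$ be a union of $\lesssim R$ cells. Let $U\subset\K^\perp$ be a subspace on which $\|H_1u\|_2\lesssim\sigma\|u\|_2$ and $\|1_\Omega u\|_2\gtrsim\|u\|_2$. If $|Y|+\dim U-C_3w>1$, then there is $\widehat H\in\mathcal H_n$ with
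\[
\rank(\widehat H)\le n-|Y|-\dim U+C_3w,\qquad\|H_1-\widehat H\|\lesssim\sigma .
\]
\end{proposition}

The constants $C_2,C_3$ are absolute and do not depend on $C_0$.

\subsection{Proof of Theorem \ref{main}}

We first treat the spectral norm. The cases $r=0$, $\sigma=0$ and $r+s\ge n$ are trivial. If $r+s=n-1$, subtract from $L$ the functional $f\mapsto\sigma_nn\int f\,\overline{e_n}/e_n\,dm$. Its matrix has norm at most $\sigma_n$, and the difference has $e_n$ in its kernel. If $s\ge2r$, use Proposition \ref{p1}.

Otherwise run Procedure \ref{proc} with $C_0>C_2+C_3$. Then $|Y|+\dim U-C_3w>n-r-s-1\ge1$. Propositions \ref{p2} and \ref{p3}, together with \eqref{h1}, give $\rank(\widehat H)<r+s+1$ and $\|H-\widehat H\|\le\gamma^C\sigma$. This is \eqref{mainineq} for the spectral norm.

For general norms, let $s'=\lfloor s/2\rfloor$ and apply this result to the pair $(r+s',s')$, with resulting factor $\kappa'$. The error $\Delta=H-\widehat H$ satisfies
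\[
\|\Delta\|\le\kappa'\sigma_{r+s'+1}(H),\qquad\sigma_{2r+2s'+i}(\Delta)\le\sigma_{r+i}(H)\quad(i\ge1),
\]
the second by Weyl's inequality. Split the first $2r+2s'$ singular values of $\Delta$ into groups of at most $s'+1$. Each group is dominated entrywise by $\kappa'(\sigma_{r+1}(H),\ldots,\sigma_{r+s'+1}(H))$. Hence
\[
\un\Delta\le\Big(1+\kappa'\Big\lceil\frac{2r+2s'}{s'+1}\Big\rceil\Big)\un{H-H_{[r]}},
\]
which is \eqref{mainineq} with larger constants.\hfill$\Box$

\section{Examples on sharpness}

In this section we drop the scaling by $n$. Thus $H(z^j)=h_j$, and $|p|$ is the Euclidean norm of the coefficients of $p$.

\begin{example}\label{ex1}\rm
Let $k=4s+2$, $n=qk$ with $q\ge2$, and $r=n-k$. We show that \eqref{eb} forces $\kappa\ge\frac1{18}(1+\frac r{s+1})$.

Let $a$ be the multiple of $\sum_{j=1}^q\sin\frac{\pi j}{q+1}\,z^{k(j-1)}$ with $|a|=1$, and put $b=(z^k-1)a$. Then $|b|\le\pi/(q+1)$, and $|ap|=|p|$ for $p\in P_{k-1}$. Let $H_0(f)$ be the coefficient of $z^{r-1}$ in $f$ modulo $a$. This matrix has rank $r$ and kernel $aP_{k-1}$. Choose $E\in\mathcal H_n$ with $E(a^2z^j)=-\delta_{j,2s}$ for $0\le j\le2k-2$. Its restriction to $aP_{k-1}$ has norm one, so $\sigma_{r+1}(tH_0+E)\to1$ as $t\to\infty$.

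Apply \eqref{eb} to $tH_0+E$, and let $\Delta$ be a limit point of the errors. Then $\|\Delta\|\le\kappa$. Taking Schur complements shows that the form $G(p,p')=(E-\Delta)(a^2pp')$ on $P_{k-1}$ has rank at most $s$. Hence the form
\[
(E-\Delta)(abpp')=G(z^{k/2}p,z^{k/2}p')-G(p,p')\qquad(p,p'\in P_{2s})
\]
has rank at most $2s$ and is singular. Its $E$-part is a permutation matrix, so its $\Delta$-part has norm at least one. Write $b=b_0+\beta z^n$ with $b_0\in P_{n-k}$. Then
\[
abpp'=(b_0p)(ap')+\beta(z^{n-k/2}p)(z^{k/2}ap'),
\]
and all four factors lie in $P_{n-1}$. Thus $1\le\kappa(|b_0|+|\beta|)\le\sqrt2\pi\kappa/(q+1)$, which proves the claim.
\end{example}

\begin{example}\rm
The theorem fails for rectangular matrices, even of bounded aspect ratio. Let $n=20n_0$ with $n_0>2r$, and let $h_t=\sum_{|j|\le r}e^{2\pi{\rm i}jt/n}$ for $0\le t\le2n-2$. Let $A$ be the Hankel matrix of $h$ with $n_0$ rows. Expanding each exponential in the centered row index to $r$ Taylor terms gives
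\[
\sigma_{r+1}(A)\le n(2r+1)(\pi r/20)^r/r!\le n(2r+1)2^{-r}.
\]
On the other hand, the square Hankel matrix of $h$ has $2r+1$ singular values equal to $n$. If a Hankel matrix of the shape of $A$ has rank at most $2r<n_0$, so does the square matrix of the same sequence \cite{HR}. The square matrix is made of $20$ submatrices of the rectangular one. So $A$ is at distance at least $n/20$ from every Hankel matrix of rank at most $2r$.
\end{example}

\section{Conclusions}

For complex square Hankel matrices, the cost of keeping the structure in a low-rank approximation is at most a power of $1+r/(s+1)$, and in the worst case at least a multiple of its first power. The dimension plays no role. We do not know whether the exponent one is attained. It also remains open whether real matrices have real approximants with the same rank and bound, and whether such approximants can be computed stably in polynomial time.

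\section*{Appendix A}

This part proves Proposition \ref{p1}. We use two known results.
\begin{itemize}
\item (Pontryagin \cite{IKL}.) An isometry of a finite-dimensional nondegenerate Hermitian space with $j$ negative squares has an invariant nonnegative subspace of codimension $j$.
\item (Ohsawa--Takegoshi \cite{OT}.) If $\psi$ is subharmonic on $\mathbb C$ and $\psi(0)>-\infty$, there is an entire $u$ with $u(0)=1$ and $\int|u|^2e^{-\psi}(1+|z|^2)^{-2}dA\le Ce^{-\psi(0)}$.
\end{itemize}

\noindent{\bf Step 1: a positive measure.} Choose $\tau\in(\sigma_{r+1},2\sigma_{r+1})$ different from every singular value. On pairs $(p,q)\in P_{n-1}^2$ consider the Hermitian form
\[
\tau\|p\|_2^2+\tau\|q\|_2^2+2\,{\rm Re}\,L(z^{n-1}p\overline q),
\]
where the conjugate is taken on $\T$. It is nondegenerate and has $j\le r$ negative squares. Multiplication by $z$ is an isometry on $P_{n-2}^2$. By Witt's theorem it extends to an isometry $Q$ of the whole space.

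Let $a$ be the characteristic polynomial of $Q$ on the quotient by Pontryagin's subspace. Then $\deg a=j$, and $a(Q)$ has nonnegative range. So the form is nonnegative on $(aP_d)^2$, where $d=n-1-j$. There it is a positive semidefinite block Toeplitz form, and is thus represented by a positive $2\times2$ matrix measure on $\T$. Let $\lambda$ be half the trace of this measure, and let $a^*=z^j\overline a$. Then
\begin{equation}\label{meas}
\int|p|^2d\lambda=\tau\|ap\|_2^2\quad(p\in P_d),\qquad|L(aa^*g)|\le\int|g|\,d\lambda\quad(g\in P_{2d}).
\end{equation}

\noindent{\bf Step 2: a pointwise bound.} Let $\nu=\lfloor(n-1)/11\rfloor+1$ and $J_x(z)=\nu^{-1}\sum_{i<\nu}(z\overline x)^i$. In the closed disc, $|J_x|^2\le5/(1+\nu^2|z-x|^2)$. Take a basis $(p_i)$ of $P_{d-\nu+1}$ with $(ap_i)$ orthonormal, and put $\Lambda=\sum|p_i|^2$. Then $|a|^2\Lambda\le1$ on $\T$. By \eqref{meas},
\begin{equation}\label{carl}
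\int\Lambda|J_x|^2d\lambda\le\tau\|J_x\|_2^2\le C\tau\qquad(x\in\T).
\end{equation}
Let $f=a^2a^*g$ with $g\in P_{2n-2-3j}$. Put $M(x)=\|a^3gJ_x^2\|_\infty$, so that $M(x)\le C\|fJ_x^2\|_1$. We claim that
\begin{equation}\label{pw}
|a(x)g(x)|\le CM(x)\Lambda(x).
\end{equation}
We may assume $g(x)\ne0$. The Ohsawa--Takegoshi theorem, in the variable $\nu(z-x)$, gives an entire $u$ with $u(x)=1$ and
\[
\nu^2\int|u|^2\,|gJ_x^2|^{-2/3}(1+\nu^2|z-x|^2)^{-2}dA\le C|g(x)|^{-2/3}.
\]
Finiteness of the integral forces $u$ to be a polynomial of degree less than $\frac13\deg(gJ_x^2)+1$. Since $11(\nu-1)\le n-1$, the polynomial $p=uJ_x^2$ lies in $P_{d-\nu+1}$. In the unit disc, $|gJ_x^2|^{-2/3}\ge|a|^2M(x)^{-2/3}$. Therefore
\[
\|ap\|_2^2\le n^2\int_{|z|<1}|ap|^2dA\le C\big(M(x)/|g(x)|\big)^{2/3}.
\]
As $p(x)=1$, this gives $\Lambda(x)\ge c(|g(x)|/M(x))^{2/3}$. Together with $|a(x)|^3|g(x)|\le M(x)$, it yields \eqref{pw}.

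\medskip\noindent{\bf Step 3: conclusion.} Use \eqref{meas}, \eqref{pw}, the symmetry $|J_x(z)|=|J_z(x)|$ on $\T$, and \eqref{carl}. They give $|L(f)|\le\int|ag|\,d\lambda\le C\tau\|f\|_1$. By the Hahn--Banach theorem, the restriction of $L$ to $a^2a^*P_{2n-2-3j}$ extends to $P_{2n-2}$ with the same bound. The matrix of the extension has norm at most $C\tau$. Subtracting it from $H$ leaves a matrix with the annihilator $a^2a^*$.\hfill$\Box$

\section*{Appendix B}

This part proves Proposition \ref{p2}. If $n<C_1R$, take $\Omega=\T$ and $U=V$. So assume $n\ge C_1R$. Put $\epsilon=1/\gamma$ and $M=\gamma^3$, so that $R/M=\epsilon^2w$. Call an operator \emph{negligible} if its squared Hilbert--Schmidt norm is at most $C\epsilon^2w$. Such an operator has norm at most $\epsilon$ on a subspace of codimension at most $Cw$.

Let $n_1=\lceil n/2\rceil$, $n_2=n-n_1$ and $\Pi=\Pj_{P_{n_1-1}}$. Let $B$ be the Blaschke product of the $\lambda_j$ in the disc. Let $\widetilde B\Ht$ be the kernel of the AAK approximant of $\Gamma$.

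\medskip\noindent{\bf Step 1: an angle bound.} Let $\mathcal T$ be spanned by the right singular vectors of $\Gamma$ with singular values above $\mu\tau$. Then $\dim\mathcal T\ge\deg\widetilde B-w$. For $p\in\widetilde B\Ht$ we have $\|\Gamma p\|_2\le\tau\|p\|_2$, so $\|\Pj_{\mathcal T}p\|_2\le\|p\|_2/\mu$. Hence $\Pj_{\M(\widetilde B)}$ is bounded below on $\mathcal T$ by $(1-\mu^{-2})^{1/2}$. Passing to the adjoint,
\begin{equation}\label{angle}
\|k\|_2\le C\sqrt\gamma\,\|\Pj_{\mathcal T}k\|_2\quad\text{on a subspace of $\M(\widetilde B)$ of codimension at most $w$.}
\end{equation}

\noindent{\bf Step 2: fast and slow zeros.} Let $u$ be the Poisson integral of $|(B\widetilde B)'|$, a function of mean at most $2R$. Call a zero $\lambda$ of $B\widetilde B$ \emph{fast} if $u(\lambda)\le n/M$, and \emph{slow} otherwise. Let $B_f=\sum b_iz^i$ be the Blaschke product of the fast zeros. On $\T$, $|B_f'|$ is the sum of their Poisson kernels. Therefore
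\[
\|(I-\Pi)\Pj_{\M(B_f)}\|_{HS}^2=\sum_i(i-n_1)_+|b_i|^2\le\frac1{4n_1}\int|B_f'|^2dm\le\frac1{4n_1}\sum_{\lambda\ {\rm fast}}u(\lambda)\le\frac RM .
\]
So $(I-\Pi)\Pj_{\M(B_f)}$ is negligible.

For a slow zero $\lambda$, let $I_\lambda$ be the arc of length $1-|\lambda|$ centered at a point of $\T$ nearest to $\lambda$. On $I_\lambda$ the maximal function of $|(B\widetilde B)'|$ exceeds $cn/M$. The weak type inequality gives $m(\bigcup I_\lambda)\le CMR/n$.

\medskip\noindent{\bf Step 3: a filter.} Let $b=F/\prod_{y\in Y}(z-y)\in P_{n-|Y|}$, so that $\K=bP_{|Y|-1}$. Remove the fast zeros from $b\prod_j(z-\lambda_j)$ and call the result $a$. We regard $a$ as an element of $P_j$, where $j=n-|Y|+R-\deg B_f\le CR$. Its zeros in the open disc are exactly the slow zeros.

Let $\varrho$ be the diagonal of the reproducing kernel of $aP_{n_2-j}\subset L^2(m)$, divided by $n_2+1$. Then $0\le\varrho\le1$ and $\int(1-\varrho)dm\le CR/n$. By the Fej\'er--Riesz theorem, $\varrho=|\chi|^2$ with $\chi\in aP_{n_2-j}$ and $\chi/a$ free of zeros in the disc.

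Let $\mathcal B=\{\varrho<1/2\}$. By \eqref{loc4} it meets at most $CR$ cells, and $m(\mathcal B)\le1/4$ if $C_1$ is large. Factor $\chi=\chi_1\chi_2$. Here $\chi_2$ is outer with $\chi_2(0)>0$, and has modulus $1$ on $\mathcal B$ and $|\chi|$ elsewhere. Both factors are bounded by one. Off $\mathcal B$ we have $|\chi_1|=1$ and $\log(1/|\chi|)\le1-\varrho$. Hence
\[
\|\chi-\chi_1\|_2^2\le\|\log\chi_2\|_2^2\le CR .
\]

Let $I$ be a component of $\mathcal B$, with $l=m(I)$ and endpoint $x$. The outer part $O$ of $\chi$ is a polynomial of degree at most $n$ with no zeros in the disc. Comparing linear factors gives $|O(tx)|\ge t^{n/2}|O(x)|$ for $0<t<1$. Taking $t=1-l$ in Poisson's formula for $\log|O|$, we get
\begin{equation}\label{depth}
\int_I\log(1/|\chi|)\,dm\le Cl(1+nl).
\end{equation}

Let $\Omega_0$ be the union of the following cells:
\begin{itemize}
\item those that meet the $M$-fold dilate of some $I_\lambda$;
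\item those within $M(m(I)+1/n)$ of some component $I$ of $\mathcal B$;
\item those on which $n\int|\chi-\chi_1|^2dm>\epsilon^2$.
\end{itemize}
There are $\lesssim R$ such cells. By \eqref{loc1} and \eqref{loc3},
\begin{equation}\label{chi}
\|(\chi-\chi_1)p\|_2\le C\epsilon\|p\|_2+2\|1_{\Omega_0}p\|_2\qquad(p\in P_n).
\end{equation}
For $x\notin\Omega_0$, the function $\chi_1$ is analytic near $x$, and
\[
|\chi_1'(x)|=\sum_{\lambda\ {\rm slow}}\frac{1-|\lambda|^2}{|x-\lambda|^2}+2\int_{\mathcal B}\frac{\log(1/|\chi(z)|)}{|x-z|^2}\,dm(z).
\]
By \eqref{depth}, $\int_{\T\setminus\Omega_0}|\chi_1'|dm\le CR/M$. The de Branges--Rovnyak kernel of $\chi_1$ at $x$ has squared norm $|\chi_1'(x)|$, and that space lies contractively in $\Ht$ \cite{Sar}. This means that
\[
\int\frac{|\chi_1(z)-\chi_1(x)|^2}{|z-x|^2}\,dm(z)\le|\chi_1'(x)| .
\]
It follows that the restricted commutators $[\Pj_+,\overline{\chi_1}]1_{\T\setminus\Omega_0}$ and $[\Pj_+,\chi_1^2]1_{\T\setminus\Omega_0}$ are negligible.

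Let $\Omega_1$ consist of the cells within $D/n$ of $\Omega_0$. The kernel of $\Pi$ is at most $2/|z-x|$ in modulus. So $1_{\Omega_0}\Pi1_{\T\setminus\Omega_1}$ is negligible for a suitable $D\lesssim1$.

\medskip\noindent{\bf Step 4: spread-out vectors.} Let $\mathcal D\subset V\cap\K^\perp$ be a subspace on which $\|1_{\Omega_1}v\|_2\le\epsilon\|v\|_2$. For vectors depending linearly on $v\in\mathcal D$, write $\approx$ if they differ by at most $C\epsilon\|v\|_2$ for all $v$ in a subspace of codimension at most $Cw$.

Write $\Pj_+(\overline\chi v)=y+y'$, with $y=\Pi(\overline\chi v)$ and $y'\in z^{n_1}\Ht$. Step 3 gives $1_{\Omega_0}y\approx0$, $y+y'\approx\overline\chi v$ and $|\chi|^2v\approx v$. Thus
\begin{equation}\label{vy}
v\approx\chi(y+y'),\qquad\Pi v\approx\Pi(\chi y).
\end{equation}

We first use $v\in V$. The filter $\chi$ vanishes at the $\lambda_j$ outside the disc. So for $q\in P_{n_1-1}$, only the nodes in the disc contribute to $L_0(q\chi v)$. Hence $\|\Pi\Gamma(\chi v)\|_2\le\sigma_0\|v\|_2$. The symmetric operator $p\mapsto\Gamma(\chi p)$ vanishes on $B_f\Ht$, so its range lies in the coefficientwise conjugate of $\M(B_f)$. By Step 2, $\|\Gamma(\chi v)\|_2\le2\sigma_0\|v\|_2$ on a subspace of codimension at most $Cw$. Since $\tau\ge\gamma\sigma_0$, we obtain $\Pj_{\mathcal T}(\chi v)\approx0$.

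The operator $p\mapsto\Pj_{\mathcal T}(\chi p)$ also vanishes on $B_f\Ht$. Moreover $\Pj_{\M(B_f)}(\chi y')\approx0$ by Step 2, because $\chi y'\in z^{n_1}\Ht$. So \eqref{vy} gives
\begin{equation}\label{top}
\Pj_{\mathcal T}(\chi^2y)\approx0 .
\end{equation}

Next we use $v\perp\K$. Let $\widetilde B_f$ be the fast part of $\widetilde B$. If $p\in P_{n_1-1}\cap\widetilde B_f\Ht$, then $\chi p\in\K$, and so $y\perp p$. Hence $y=\Pi k$ for a unique $k\in\M(\widetilde B_f)\subset\M(\widetilde B)$. Step 2 gives $y\approx k$. Therefore $1_{\Omega_0}k\approx0$ and, by \eqref{chi}, $\chi^2y\approx\chi_1^2k$.

Since $\Pj_+(k/\widetilde B)=0$, the distance from $\chi_1^2k$ to $\M(\widetilde B)$ equals $\|[\Pj_+,\chi_1^2](k/\widetilde B)\|_2$. By Step 3, $\chi_1^2k\approx k':=\Pj_{\M(\widetilde B)}(\chi_1^2k)$. Now \eqref{top} and \eqref{angle} bound $\|k'\|_2$ by $C\sqrt\gamma\,\epsilon\|v\|_2$. As $|\chi_1|=1$ off $\Omega_0$, the same bound holds for $k$, hence for $y$, and by \eqref{vy} for $\Pi v$. Since $\gamma\ge C_0$ is large,
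\[
\|\Pi v\|_2\le\tfrac13\|v\|_2\quad\text{on a subspace of $\mathcal D$ of codimension at most $Cw$.}
\]

\noindent{\bf Step 5: conclusion.} Apply Steps 1--4 to the reversed problem. This gives a set $\Omega_2$ and the same bound for the last $n_1$ coefficients of $v$. Let $\Omega=\Omega_1\cup\Omega_2$, and compress multiplication by $1_\Omega$ to $V\cap\K^\perp$. Let $\mathcal D$ be spanned by the eigenvectors with eigenvalues at most $\epsilon^2$, and $U$ by the others. The two bounds together force $v=0$, so $\dim\mathcal D\le Cw$. Since $\dim(V\cap\K^\perp)\ge n-r-|Y|$, the space $U$ is as required.\hfill$\Box$

\section*{Appendix C}

This part proves Proposition \ref{p3}. We write $H$ and $L$ for $H_1$ and its functional. Call $p\in P_{n-1}$ \emph{tame} if $\|p\|_2\lesssim1$ and $\|Hp\|_2\lesssim\sigma$. All variables $\xi$ below are independent standard complex Gaussians. Bounding the Gaussian density gives, for $b\in\mathbb C$, $\omega\ge0$, $\varsigma=\max(|b|,\omega)>0$ and $0<\delta\le1/2$,
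\begin{equation}\label{ball}
\mathbb P\big(|b+\omega\xi|\le\delta\varsigma\big)\le C\delta^2\omega^2/\varsigma^2 .
\end{equation}

The first lemma turns well-conditioned zeros of a single approximate kernel vector into a drop in rank.

\begin{alemma}\label{zeros}
Let $d\in\{n-1,n\}$ and $G=F+g$, and assume the following.
\begin{itemize}
\item[(a)] $F\in P_d$ and $L(FP_{2n-2-d})=0$. All but $\lesssim R$ cells contain an arc of length $\gtrsim1/n$ on which $|F|\gtrsim1$.
\item[(b)] $g\in P_{n-1}$, $\|g\|_2^2\lesssim R$ and $\|Hg\|_2^2\lesssim\sigma^2R$.
\item[(c)] $S\subset\T$ is a set of more than $w$ zeros of $G$. For each $t\in S$ we have $|G'(t)|\gtrsim n$ and $N_t(G)\lesssim1$, and some tame $\ell_t$ satisfies $\ell_t(t)=1$.
\end{itemize}
Then there is $\widehat H\in\mathcal H_n$ with $\rank(\widehat H)\le d-|S|+3w$ and $\|H-\widehat H\|\lesssim\sigma$.
\end{alemma}
\begin{proof}
By (c) and \eqref{loc1}, the points of $S$ are $\gtrsim1/n$ apart. Choose one point $\zeta$ in each cell, at distance $\gtrsim1/n$ from $S$, so that $|F(\zeta)|\gtrsim1$ for all but $\lesssim R$ of them. Cells have length less than $1/(2n)$. So Bernstein's inequality in $L^1$ gives
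\begin{equation}\label{mz}
\|f\|_1\le C{\textstyle\sum_\zeta}|f(\zeta)|
\end{equation}
for trigonometric polynomials $f$ of degree at most $n$.

Let $\eta\in(0,1)$, to be fixed below. Let $V'$ be spanned by the Takagi vectors of $H$ with singular values at most $\sigma'=\sigma/\eta$. There is an antilinear contraction $\mathcal A$ of $V'$ with $L(pq)=\sigma'\langle q,\mathcal Ap\rangle$ for $p\in V'$ and $q\in P_{n-1}$. Put $g_j=\mathcal A^j\Pj_{V'}g$ and
\[
\Phi=F+g_0+\eta\sum_{j\ge0}2^{-j}\xi_jg_j,\qquad\Psi=g_1+\eta\sum_{j\ge0}2^{-j}\overline{\xi_j}\,g_{j+1}.
\]
Then $L(\Phi q)=\sigma'\langle q,\Psi\rangle$ for $q\in P_{2n-2-d}$.

By (b), $\mathbb E\|\Phi-G\|_2^2\lesssim\eta^2R$. Fix $\eta\gtrsim1$ small enough. By \eqref{loc3}, \eqref{loc1} and Rouch\'e's theorem, with probability at least $0.9$ all but $w$ points of $S$ move to nearby zeros of $\Phi$. Call the set of these zeros $S'$. The choice of $\eta$ makes the displacements so small that the bounds in (c) persist for $\Phi$, after rescaling $\ell_t$. The separation of $S'$ and its distance from the points $\zeta$ persist as well.

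We next show that $\Phi$ dominates $\Psi$. Let $\omega(\zeta)^2=\eta^2\sum_j4^{-j}|g_j(\zeta)|^2$ and $\varsigma=\max(|F+g_0|,\omega)$. Then $\mathbb E|\Psi(\zeta)|^2\le8\omega(\zeta)^2/\eta^2$. If $\omega(\zeta)=0$, then $\Psi(\zeta)=0$. Otherwise, for $A\ge4$, Markov's inequality and \eqref{ball} give
\[
\mathbb P\big(|\Psi|>A|\Phi|\big)\le\mathbb P\big(|\Psi|>\sqrt A\,\varsigma\big)+\mathbb P\big(|\Phi|<\varsigma/\sqrt A\big)\lesssim\frac{\omega^2}{A\varsigma^2}\qquad\text{at }\zeta .
\]
We have $\sum_\zeta\omega^2\lesssim R$, and $\varsigma\gtrsim1$ at all but $\lesssim R$ points. So these probabilities sum to $\lesssim R/A$. For a suitable $A\lesssim1$ we can therefore fix a realization in which $S'$ is as above, $\|\Psi\|_2^2\lesssim R$, and $|\Psi(\zeta)|\le A|\Phi(\zeta)|$ for all but $w$ points. We may also assume that $\Phi(\zeta)=0$ only if $\Psi(\zeta)=0$.

By \eqref{mz} and the Hahn--Banach theorem, there are numbers $\alpha_\zeta$, equal to zero where $\Phi(\zeta)=0$, such that
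\[
L(\Phi q)=\sum_\zeta\alpha_\zeta\Phi(\zeta)q(\zeta)\quad(q\in P_{2n-2-d}),\qquad|\alpha_\zeta\Phi(\zeta)|\le C\sigma'|\Psi(\zeta)| .
\]
Thus $|\alpha_\zeta|\lesssim\sigma$ with at most $w$ exceptions. For $t\in S'$ put
\[
f_t=\frac{\ell_t\Phi}{(z-t)\Phi'(t)},\qquad\beta_t=L(f_t)-\sum_\zeta\alpha_\zeta f_t(\zeta).
\]
By \eqref{loc2}, $|L(f_t)|\lesssim\sigma$. The Cauchy--Schwarz inequality then gives $|\beta_t|\lesssim\sigma(1+\varkappa_t)$, where $\varkappa_t^2=\sum_\zeta|\Psi(\zeta)|^2(1+n|\zeta-t|)^{-2}$. Since $\sum_t\varkappa_t^2\lesssim R$, we have $|\beta_t|\lesssim\sigma$ with at most $w$ exceptions.

Note that $f_t(t')=\delta_{tt'}$ on $S'$. So the functional $L-\sum\alpha_\zeta\delta_\zeta-\sum\beta_t\delta_t$ vanishes on $\Phi P_{2n-2-d}$ and on every $f_t$. These polynomials span $aP_{2n-2-d+|S'|}$, where $a=\Phi/\prod_{t\in S'}(z-t)$. Hence the functional has rank at most $d-|S'|$. Adding back the exceptional point masses raises the rank by at most $2w$. By \eqref{loc1} and \eqref{loc3}, the remaining masses form a Hankel matrix of norm $\lesssim\sigma$.
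\end{proof}

It remains to construct $G$ with about $|Y|+\dim U$ such zeros. The polynomials $v_y=F/((z-y)F'(y))$ are orthogonal, and $1\le\|v_y\|_2\le C$. Let
\[
Z=\Big\{u-\sum_{y\in Y}u(y)v_y:\ u\in U\Big\}.
\]
Its elements vanish on $Y$. For $p\in Z$, the corresponding element of $U$ is $u=p-\Pj_\K p$, and $\|u\|_2\le\|p\|_2\le C\|u\|_2$.

\medskip\noindent{\bf Step 1: $Z$ has mass on few cells.} Split $\Pj_\K=\Pj_1+\Pj_2$, where $\Pj_1$ corresponds to the $y$ within $D_1/n$ of $\Omega$. Let $\Omega'$ consist of the cells within $D_2/n$ of $\Omega$, where $D_2\ge2D_1$. We have $|v_y|\le C(1+h)/(n|z-y|)$, so
\[
\|1_\Omega\Pj_2\|_{HS}^2\lesssim R/D_1,\qquad\|\Pj_11_{\T\setminus\Omega'}\|_{HS}^2\lesssim RD_1/D_2 .
\]
Given $\epsilon\gtrsim1$, suitable $D_1,D_2\lesssim1$ make $1_\Omega\Pj_\K1_{\T\setminus\Omega'}$ have at most $w$ singular values above $\epsilon$. On a subspace $Z_1\subset Z$ of codimension at most $w$ we then have
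\[
\|p\|_2\lesssim\|1_\Omega u\|_2\le2\|1_{\Omega'}p\|_2+\epsilon\|p\|_2 .
\]
For small $\epsilon$ this gives $\|p\|_2\lesssim\|1_{\Omega'}p\|_2$ on $Z_1$.

\medskip\noindent{\bf Step 2: interpolation points.} By Bernstein's inequality, there is a grid of $q\lesssim R$ points in $\Omega'$ with $\|p\|_2^2\lesssim\sum_x|p(x)|^2$ on $Z_1$. Let $k=\dim Z_1\le CR$. We claim that the grid has a subset $X$ with $|X|\ge k-w$ such that
\begin{equation}\label{interp}
\text{every $b\in\mathbb C^X$ equals $p|_X$ for some $p\in Z_1$ with $\|p\|_2\lesssim\|b\|_{\ell^2}$.}
\end{equation}
If $k\le w$, take $X=\emptyset$. If $w<1$, then $q\lesssim1$; take $k$ points maximizing the modulus of the evaluation determinant, so that the Lagrange basis is bounded by one on the grid.

Otherwise use restricted invertibility \cite{SS}, whose proof is the same over $\mathbb C$. It states that if $\sum_{i=1}^qa_ia_i^*=I_k$ and $0<j<k$, then some $j$ of the $a_i$ have Gram matrix at least $(1-\sqrt{j/k})^2(k/q)I$. Apply this to the evaluation functionals, after making them isotropic, with $j=k-\lfloor w\rfloor$. The lower bound is $\gtrsim1$, and \eqref{interp} follows.

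Let $S_0=X\cup Y$. By \eqref{interp} and \eqref{loc1}, the union is disjoint and its points are $\gtrsim1/n$ apart. Each $t\in S_0$ has a tame $\ell_t\in U\oplus\K$ with $\ell_t(t')=\delta_{tt'}$ on $S_0$. For $t\in Y$, it is obtained from $v_t$ by subtracting an interpolant on $X$.

\medskip\noindent{\bf Step 3: division.} Let $y\in S_0$. Let $p\in P_n$ satisfy $p(y)=0$ and $L(pq)=\langle q,\psi\rangle$ for all $q\in P_{n-2}$. Then
\begin{equation}\label{div}
\|H(p/(z-y))\|_2\lesssim n\big(\sigma N_y(p)+N_y(\psi)\big).
\end{equation}
Indeed, write $q\in P_{n-1}$ as $q=q(y)\ell_y+(z-y)q_1$. By \eqref{loc2}, $\|(1+n|z-y|)q_1\|_2\lesssim n\|q\|_2$. Now \eqref{div} follows from \eqref{loc2} and the identity
\[
L\Big(\frac{qp}{z-y}\Big)=q(y)L\Big(\frac{\ell_yp}{z-y}\Big)+\langle q_1,\psi\rangle .
\]

\noindent{\bf Step 4: the polynomial $G$.} By \eqref{interp} and (F2), some $v\in Z_1$ agrees with $F$ on $X$ and has $\|v\|_2^2\lesssim R$. Then $G_0=F-v$ vanishes on $S_0$. Also $L(G_0q)=\langle q,\psi\rangle$ on $P_{n-2}$, with $\|\psi\|_2^2\lesssim\sigma^2R$.

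Call $y\in Y$ an \emph{anchor} if $N_y(\psi)\le\sigma$ and $N_y(v)\le c$. Here $c$ is so small that $|G_0'(y)|\ge|F'(y)|/2$. By \eqref{loc3}, only $\lesssim R$ points of $S_0$ are not anchors. By (F3), all but $\lesssim R$ cells lie within $C/n$ of an anchor.

So we can fix $D\lesssim1$ such that, whenever $\T$ is divided into arcs with lengths between $D/n$ and $2D/n$, at most $w$ arcs contain no anchor. Suppose first that $n\ge D$, and fix such a division. In each arc that meets $S_0$, select a point of $S_0$, taking an anchor if possible. Delete from $S_0$ the selected points that are not anchors, and call the remaining set $S_1$. Then $|S_1|\ge|S_0|-w$.

For each $t\in S_1$ that is not an anchor, let $y$ be the selected point of its arc, and put
\[
G_t=\frac{(z-t)\ell_t-\beta G_0}{z-y}=\ell_t+\frac{(y-t)\ell_t}{z-y}-\frac{\beta G_0}{z-y}.
\]
Here $\beta=(y-t)\ell_t'(y)/G_0'(y)$ if $y$ is an anchor, and $\beta=0$ otherwise. Then $G_t$ vanishes on $S_1$. Since $|y-t|+|\beta|\lesssim1/n$, the estimates \eqref{loc2} and \eqref{div} show that $G_t$ is tame. Moreover $G_t'(t)=(1-\beta G_0'(t))/(t-y)$, so $\max(|G_0'(t)|,|G_t'(t)|)\gtrsim n$.

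Let $G=G_0+\sum_t\xi_tG_t$. The sum has $\lesssim R$ terms, so $g=G-F$ satisfies hypothesis (b) of Lemma \ref{zeros} with probability at least $0.9$. For $t\in S_1$, the derivative $G'(t)$ is Gaussian with mean $G_0'(t)$ and some variance $\omega_t^2$. We have
\[
\max(|G_0'(t)|,\omega_t)\gtrsim n,\qquad{\textstyle\sum_{t\in S_1}}\omega_t^2\lesssim n^2R .
\]
By \eqref{ball}, with probability at least $0.9$ we have $|G'(t)|\gtrsim n$ for all but $w$ points of $S_1$. Fix a realization with both properties. Since $N_t(G)\le C+2N_t(h)+N_t(g)$, \eqref{loc3} gives $N_t(G)\lesssim1$ for all but $w$ further points.

The remaining set $S$ satisfies (c), and $|S|\ge|Y|+\dim U-5w$. For (a), note that by (F2) and \eqref{loc1} the functions $F(y+yz/n)$, $y\in Y$, form a normal family with no zero limit. So every cell within $C/n$ of $Y$ contains an arc of length $c/n$ on which $|F|\ge c$, and (F3) gives (a). Lemma \ref{zeros} with $d=n$ now proves the proposition with $C_3=8$.

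Finally suppose $n<D$, so that $n\lesssim1$. Repeat the construction of $G$ with $F$, $v$ and $G_0$ replaced by zero, with no anchors, and with $\T$ as the only arc. Exactly one point of $S_0$ is deleted. Now $G\in P_{n-1}$, so Lemma \ref{zeros} applies with $d=n-1$, which makes up for that point. Hypothesis (a) is trivial because there are $\lesssim R$ cells in all. In both cases the assumption $|Y|+\dim U-C_3w>1$ ensures $|S|>w$.\hfill$\Box$

\end{document}
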